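# The Optimal Resolution of Local Safe Screening for Sparse Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening shrinks a sparse support vector machine (SVM) by removing features and samples that are provably inactive. The static rule SIFS of Hong et al. does this by enclosing the optima in Euclidean balls. On sparse data with $m$ remaining samples, it detects an inactive feature only if the feature's distance from becoming active is of order at least $\sqrt m$ times the step in the regularization parameter. We determine how far the factor $\sqrt m$ can be reduced. The answer depends on a coupling $\sigma$ that is computable in linear time. The optimal factor is $\Theta(1)$ for $\sigma<1$, $\Theta(\ln m/\ln\ln m)$ for $\sigma=1$, and $\Theta(m^\eta)$ for $\sigma>1$, with an explicit $\eta<1/2$. A linear-time rule attains it. The matching lower bound holds for every safe rule whose individual tests see bounded neighborhoods in the data graph, whatever global quantities the rule computes. We also find the optimal exponent for neighborhoods of radius $\tau\ln m$, for every $\tau$. This limits dynamic screening with full-gradient solvers as well.

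## 1. Introduction

A sparse SVM depends on only some of its features and samples. *Safe screening* (El Ghaoui et al., 2012; Ogawa et al., 2013) tries to certify that the others are inactive, so that training can run on a smaller problem. Shibagaki et al. (2016) screen features and samples together during training. Hong et al. (2019) do so before training, using the solution at a nearby parameter value. Their method, SIFS, alternates a feature test (IFS) with a sample test (ISS).

These methods, and later refinements (Ndiaye et al., 2017; Yamada and Yamada, 2021; Tran et al., 2025), measure the uncertainty about the optimum in the Euclidean norm. This is costly on large sparse data. If each of $m$ dual variables moves by $\varepsilon$, the optimum moves by $\sqrt m\,\varepsilon$. The test for a feature must then allow all of this movement to fall on the few samples in which the feature occurs. Can movement really concentrate in this way?

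In this paper, we show that it concentrates only partly, and we determine the extent up to constant factors. We measure a rule by its *resolution*, the largest distance from activity among the features and samples that it keeps. We measure the data by a *coupling* $\sigma$, whose square is the normalized largest row sum of the Gram matrix of absolute values. The resolution per unit step has the following order.

| Coupling | SIFS on sparse data | Best possible with bounded neighborhoods |
|---|---|---|
| $\sigma<1$ | $\sqrt m$ | $1$ |
| $\sigma=1$ | $\sqrt m$ | $\ln m/\ln\ln m$ |
| $\sigma>1$ | $\sqrt m$ | $m^{1/q}$, where $\max_{s\ge1}\frac{s^{q-1}-s}{1+s^q}=\frac1\sigma$ and $q>2$ |

For example, the best factor is $m^{1/6}$ at $\sigma=2$ and $m^{1/4}$ at $\sigma=\sqrt8$. The upper bounds come from $\ell_q$ safe regions whose case $q=2$ is the dual ball of SIFS (Sections 3 and 4). The lower bounds come from data sets that funnel many small movements toward one feature or sample (Section 5). The same two arguments give the optimal resolution when a rule may look $\tau\ln m$ steps into the data graph. The results extend to multi-class sparse SVMs (Section 6). The appendix contains the proofs.

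**Notations:** The letter $i$ always indexes a sample and $j$ a feature, while $u$ and $v$ index either. We write $\mathcal S_\beta(y)=\operatorname{sign}(y)[|y|-\beta]_+$ and let $\Pi$ be the projection onto $[0,1]$. Both act coordinatewise. The relation $a\asymp b$ means $cb\le a\le Cb$ for positive constants $c,C$, which may change between occurrences.

## 2. Basics and Motivations

Let $\bar X\in\mathbb R^{p\times n}$ have columns $\bar x_i=y_ix_i$. For $\alpha,\beta>0$ and $\gamma\in(0,1)$, the sparse SVM is

$$\min_{w\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(1-\langle\bar x_i,w\rangle)+\frac\alpha2\|w\|_2^2+\beta\|w\|_1,\qquad \ell(s)=\max_{0\le\theta\le1}\Big(\theta s-\frac\gamma2\theta^2\Big).$$

Its primal and dual optima are the unique solution of the following system (Hong et al., 2019, Theorem 2):

$$n\alpha\,w=\mathcal S_{n\beta}(\bar X\theta),\qquad \theta=\Pi\big((\mathbf 1-\bar X^\top w)/\gamma\big).\tag{KKT}$$

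A screening *instance* specifies the data, the parameters, and the optimum $(w^0,\theta^0)$ at $\alpha_0=(1+\varepsilon)\alpha$, where $\varepsilon>0$ is the *step*. The optimum at $\alpha$ is denoted by $(w^*,\theta^*)$. The instance also specifies sets $\hat{\mathcal F},\hat{\mathcal R},\hat{\mathcal L}$ that have already been screened. They may be empty, and both optima satisfy $w_{\hat{\mathcal F}}=0$, $\theta_{\hat{\mathcal R}}=0$ and $\theta_{\hat{\mathcal L}}=\mathbf 1$. The sets produced by SIFS have this property, because by induction each of its balls contains the reference optimum.

The other features and samples *survive*. Let $G$ be their submatrix of $\bar X$, and let $g_j=\sum_{i\in\hat{\mathcal L}}\bar X_{ji}$. From now on, vectors are restricted to survivors, so (KKT) becomes

$$n\alpha\,w=\mathcal S_{n\beta}(G\theta+g),\qquad \theta=\Pi\big((\mathbf 1-G^\top w)/\gamma\big).\tag{1}$$

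The *data graph* joins $j$ to $i$ when $G_{ji}\ne0$. Isolated vertices are solved directly by (1), so we assume there are none. There are at most $m$ surviving samples.

Define

$$\rho_j=\sum_i|G_{ji}|,\qquad \rho_i=\frac1{n\alpha}\sum_j|G_{ji}|\,\rho_j .$$

If $\theta$ moves by $r$ in $\ell_\infty$ and $w$ is recomputed from (1), then $[G\theta+g]_j$ moves by at most $\rho_jr$ and $[G^\top w]_i$ by at most $\rho_ir$. This gives a common unit for features and samples.

**Definition 1.** The *coupling* of an instance is $\max_i\sqrt{\rho_i/\gamma}$. The *slacks* of a feature $j$ and a sample $i$ are

$$\frac{\big[\,n\beta-|[G\theta^*+g]_j|\,\big]_+}{\rho_j}\qquad\text{and}\qquad\frac{\operatorname{dist}\big([G^\top w^*]_i,\ [1-\gamma,1]\big)}{\rho_i}.$$

The squared coupling is the largest row sum of $|G|^\top|G|/(n\alpha\gamma)$. It cannot increase when more vertices are screened.

**Definition 2.** For each survivor, a *rule* either keeps it or discards it by declaring $w_j^*=0$, $\theta_i^*=0$ or $\theta_i^*=1$. The rule is *safe* if its declarations are always correct. Its *resolution* on an instance is the largest slack of a vertex that it keeps, or zero if it keeps none.

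The rule is *$t$-local* if, within each instance, it makes the same decision for any two vertices whose rooted neighborhoods of radius $t$ are isomorphic. Isomorphisms must preserve vertex types and the labels $G_{ji},g_j,w_j^0,\theta_i^0$.

This definition does not restrict computation or the use of global quantities such as radii, step sizes and duality gaps. A product with $G$ or $G^\top$, followed by identical coordinatewise operations, increases the locality by at most one. Hence IFS and ISS are $1$-local. A duality-gap ball test is $(t+O(1))$-local after a full-gradient solver, started at the reference, has used $t$ such products.

To see where SIFS stands, put

$$f_i=\varepsilon(\theta_i^0-1/\gamma),\qquad f_j=0,\qquad\text{so that}\qquad (1-\gamma)\frac\varepsilon\gamma\le|f_i|\le\frac\varepsilon\gamma.\tag{2}$$

Its dual ball has center $\theta^0+f/2$ and radius $\|f\|_2/2$ (Hong et al., 2019, Lemma 6). If IFS discards a feature with $D$ nonzero entries, that feature therefore has slack at least

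$$\frac{\|f\|_2}{2\sqrt D}-\|\theta^*-\theta^0-f/2\|_\infty .$$

For bounded coupling, Theorem 6 below makes the second term $o(\sqrt m)\,\varepsilon/\gamma$. So on every such instance with exactly $m$ surviving samples, and for fixed $D$ and $\gamma$, IFS needs slack of order $\sqrt m\,\varepsilon/\gamma$.

The optimal factor is described by the function

$$\psi(x)=\frac x2-\operatorname{arsinh}\frac{\cosh(x/2)}{\sigma},\qquad \psi'(x)=\frac12-\frac{\sinh(x/2)}{2\sqrt{\sigma^2+1+\sinh^2(x/2)}}.$$

It is increasing and concave on $\mathbb R$, with $\psi(0)<0$ and $\psi(\infty)=\ln\sigma$. For $\sigma>1$ its only zero is $\ln\frac{\sigma+1}{\sigma-1}$. For $\tau\ge0$, with $1/0=\infty$, set

$$\eta(\sigma,\tau)=\sup_{0<x\le1/\tau}\frac{\psi(x)}x,\qquad \Lambda=\begin{cases}\ln m/\ln\ln m,&(\sigma,\tau)=(1,0),\\ m^{\eta(\sigma,\tau)},&\text{otherwise.}\end{cases}\tag{3}$$

Note that $\eta(\sigma,0)=0$ for $\sigma\le1$, and $0<\eta(\sigma,0)<1/2$ for $\sigma>1$. We proceed in two steps.

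**Step 1:** Estimate every coordinate of $\theta^*$ within $O(\Lambda\varepsilon/\gamma)$, and derive a rule from the estimate.

**Step 2:** Construct instances on which no safe local rule does better.

## 3. Estimate the Dual Optimum Coordinatewise

We first put (1) in a skew-symmetric form (Section 3.1). We then estimate $\theta^*$ from the reference alone (Section 3.2) and from neighborhoods (Section 3.3).

### 3.1 A Skew-Symmetric Form

Let the coupling be at most $\sigma$. Choose $R_j\ge\rho_j$ such that $\sum_j|G_{ji}|R_j\le\sigma^2n\alpha\gamma$ for all $i$; the choice $R_j=\rho_j$ always works. Define

$$B_{ji}=\frac{\sigma G_{ji}}{R_j},\qquad B_{ij}=-\frac{G_{ji}R_j}{\sigma n\alpha\gamma},\qquad \mu_i=1,\qquad \mu_j=\frac{R_j^2}{\sigma^2n\alpha\gamma},$$

with all other entries of $B$ equal to zero. Then

$$\mu_vB_{vu}=-\mu_uB_{uv},\qquad \sum_u|B_{vu}|\le\sigma.\tag{4}$$

We write $\|d\|_q^q=\sum_v\mu_v|d_v|^q$, which gives the usual norm on sample coordinates. Let

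$$T_j(y)=\mathcal S_{\sigma n\beta/R_j}(y+\sigma g_j/R_j),\qquad T_i(y)=\Pi(y+1/\gamma).$$

Finally, set $z_i=\theta_i^*$ and $z_j=\sigma n\alpha w_j^*/R_j$, and likewise $z_i^0=\theta_i^0$ and $z_j^0=\sigma n\alpha_0w_j^0/R_j$.

**Lemma 3.** *System (1) at $\alpha$ is equivalent to $z=T(Bz)$. At $\alpha_0$ it is equivalent to $z^0=T(Bz^0-f)$. Consequently, $d=z-z^0$ satisfies*

$$d_v^2\le d_v\big([Bd]_v+f_v\big)\quad\text{for all }v.\tag{5}$$

All our estimates follow by summing (5) with suitable weights.

**Lemma 4.** *Let $d,f$ be any vectors satisfying (5). Take $\delta_v\in[0,1]$ and weights $\omega_v\ge0$ that are positive wherever $d_v\neq0$. Put $E_v=\omega_vd_v^2$. Suppose that every edge with $d_ud_v\ne0$ satisfies*

$$Q_{uv}:=\frac{\sigma|d_ud_v|\,|\omega_u-\omega_v|}{E_u+E_v}\le1-\max\{\delta_u,\delta_v\}.$$

*Then $\sum_v\mu_v\delta_vE_v\le\sum_v\mu_v\omega_vd_vf_v$.*

*Moreover, orient such an edge so that $\omega_v\ge\omega_u$, and put $\kappa=\frac12\ln(\omega_v/\omega_u)$ and $l=\ln|d_v/d_u|$. For any choice of the weights,*

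$$Q_{uv}=\frac{\sigma\sinh\kappa}{\cosh(\kappa+l)},\qquad\text{and}\qquad Q_{uv}\le1\iff l\ge\psi\big(\ln(E_v/E_u)\big).\tag{6}$$

### 3.2 Static Estimation

For $q\ge2$, let

$$M_q=\max_{s\ge1}\frac{s^{q-1}-s}{1+s^q}=\max_{y\ge0}\frac{\sinh((1-2/q)y)}{\cosh y}.$$

Substituting $y=x/2$ gives

$$\sigma M_q\le1\iff\psi(x)\le x/q\ \text{ for all }x\ge0.\tag{7}$$

The equivalence also holds with both inequalities strict. Thus, for $\sigma>1$, the number $q=1/\eta(\sigma,0)$ solves $\sigma M_q=1$. The substitution $a=s-1/s$ gives $M_6=\max a/(a^2+1)=1/2$ and $M_4=\max a/(a^2+2)=1/\sqrt8$. These yield the two examples in Section 1.

**Lemma 5.** *If $d,f$ satisfy (5) and $\sigma M_q<1$, then*

$$(1-\sigma M_q)\|d\|_q^q\le\sum_v\mu_v|d_v|^{q-2}d_vf_v,\qquad\text{and hence}\qquad\|d\|_q\le\frac{\|f\|_q}{1-\sigma M_q}.$$

At $q=2$, dropping the feature terms from the first inequality gives exactly the dual ball of SIFS. The bound degenerates at $\sigma M_q=1$. Part (iii) of the next theorem reaches that endpoint without a logarithmic loss.

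**Theorem 6.** *Suppose the coupling is at most $\sigma$. The following hold with $C$ depending only on $\sigma$.*

*(i) If $\sigma<1$, then $\|\theta^*-\theta^0\|_\infty\le(1-\sigma^2)^{-1}\varepsilon/\gamma$.*

*(ii) If $\sigma=1$ and $m\ge8$, then $\|\theta^*-\theta^0\|_\infty\le C(\ln m/\ln\ln m)\,\varepsilon/\gamma$.*

*(iii) If $\sigma>1$ and $q=1/\eta(\sigma,0)$, then for every $y>0$,*

$$\#\{i:\ |\theta_i^*-\theta_i^0|\ge y\,\varepsilon/\gamma\}\le Cm\,y^{-q}.$$

*In particular, $\|\theta^*-\theta^0\|_\infty\le(Cm)^{\eta(\sigma,0)}\varepsilon/\gamma$.*

### 3.3 Estimation from Neighborhoods

For a sample $o$, let $U$ be the set of vertices within distance $h\ge2$ of $o$. Let $\tilde z$ equal $z^0$ outside $U$ and satisfy $\tilde z_v=T_v([B\tilde z]_v)$ on $U$. These are the optimality conditions of a strongly convex, strongly concave saddle problem, so $\tilde z$ exists and is unique. Set $\tilde\theta_o=\tilde z_o$. This value is determined by the neighborhood of $o$ of radius $h+1$.

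**Lemma 7.** *Let $q>2$ and $\nu>0$ satisfy $\psi(x)\le x/q-\nu$ for all real $x$. Then*

$$\|\theta^*-\tilde\theta\|_\infty\le\frac{\sigma\,e^{-\nu(h-2)}\,m^{1/q}}{(1-\sigma M_q)^2}\cdot\frac\varepsilon\gamma .$$

## 4. The Proposed Screening Rule

Given any estimate $\tilde\theta$ with $\|\theta^*-\tilde\theta\|_\infty\le r$, compute $\tilde w=\mathcal S_{n\beta}(G\tilde\theta+g)/(n\alpha)$ and apply the tests

$$\begin{aligned}|[G\tilde\theta+g]_j|+\rho_jr\le n\beta&\ \Rightarrow\ w_j^*=0,\\ [G^\top\tilde w]_i-\rho_ir\ge1&\ \Rightarrow\ \theta_i^*=0,\\ [G^\top\tilde w]_i+\rho_ir\le1-\gamma&\ \Rightarrow\ \theta_i^*=1.\end{aligned}\tag{R}$$

The static version takes $\tilde\theta=\theta^0$, with $r$ from Lemma 5 or Theorem 6. It can be applied to whatever SIFS leaves.

For the rest of the paper, fix $\sigma>0$, $\tau\ge0$ and an integer $t_0\ge2$, and let

$$t=t_0+\lfloor\tau\ln m\rfloor .$$

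Constants depend only on $\sigma,\tau,t_0$, and $m$ is sufficiently large in terms of these three numbers.

**Theorem 8 (Upper bound).** *There is a safe $t$-local rule of the form (R) whose resolution is at most*

$$C\min\{1,\Lambda\varepsilon/\gamma\}$$

*on every instance with at most $m$ surviving samples and coupling at most $\sigma$. For $\tau=0$, it is the static version and runs in time linear in the number of nonzeros of $G$.*

This gives the synergy between feature and sample screening a further role. Removing vertices of either type can lower the coupling, and with it the exponent of $m$ in the resolution.

## 5. A Matching Lower Bound

We first construct the components of the hard instances (Section 5.1) and then state the lower bound (Section 5.2).

### 5.1 Funnels

Fix $b=e^x>1$, a depth $H=O(\ln m)$, and $\iota=1/\ln m$. Put

$$N_k=\lceil b^k\rceil,\qquad W_k=(1-\iota)\frac{b^{k+1}}{1+b}.$$

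A *funnel* is the following data graph.

1. Its layers $0,\dots,H$ consist alternately of features and samples. Layer $0$ is a single vertex of either type, called the *probe*. It has cell $[0,1]$ and sign $+1$.
2. For $k\ge1$, cut $[0,1]$ into $N_k$ equal cells. A feature layer has one vertex per cell, with sign $+1$. A sample layer has two vertices per cell. Their signs are $(+1,-1)$ in a *silent* layer and $(+1,+1)$ in a *source* layer.
3. Let $u$ lie in layer $k$ and $v$ in layer $k+1$, with cells $J_u,J_v$ and signs $s_u,s_v$. Set $A_{uv}=-A_{vu}=s_us_vW_k|J_u\cap J_v|$. The data entries are $G_{ji}=A_{ji}$.
4. Each sample also has a private *bias* feature, with entry $\iota$.

Since $W_{k-1}+W_k\le(1-\iota)N_k$, every sample has $\ell_1$ norm at most $1$ and every feature has $\ell_1$ norm at most $2$. We take

$$n\alpha=\frac2{\sigma^2\gamma},\qquad n\beta=\frac2\sigma,\qquad R_j=2.\tag{8}$$

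The coupling is then at most $\sigma$, with $B_{ji}=\sigma G_{ji}/2$ and $B_{ij}=-\sigma G_{ji}$.

A step in $\alpha$ will push all samples other than the probe equally. In a silent layer, these pushes cancel on the adjacent layers. A source layer sends a signal toward the probe, and each intervening layer multiplies it by about $e^{\psi(x)}$. A funnel of size $m$ has about $(\ln m)/x$ layers, which explains formula (3).

**Lemma 9.** *Let $o$ be the probe and $\mathcal I$ the set of source layers. Put $\lambda=e^{\psi(x)}$ and $\varphi=\varepsilon(1/\gamma-1/2)$. The system*

$$d_o=0,\qquad d_j=[Bd]_j\ \ (j\ne o),\qquad d_i=[Bd]_i-\varphi\ \ (i\ne o)\tag{9}$$

*has a unique solution, and*

$$\Delta:=-[Bd]_o\asymp\frac\varepsilon\gamma\sum_{l\in\mathcal I}\lambda^l,\qquad\|d\|_\infty\le C\,\frac\varepsilon\gamma\Big(1+\sum_{l\in\mathcal I}\max\{1,\lambda^l\}\Big).$$

*The constants depend only on $\sigma$, a positive lower bound on $b-1$, and an upper bound on $H\iota$. In particular, $\Delta=0$ if there is no source.*

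### 5.2 The Lower Bound

We place funnels with distant sources beside *decoys*, which are funnels without sources. The probes of both have the same neighborhoods, but only the former become active.

**Theorem 10 (Lower bound).** *There is $c>0$ such that, for all $\gamma\in(0,1)$ and $0<\varepsilon\le c\gamma$, some instance with at most $m$ surviving samples and coupling at most $\sigma$ has the following properties.*

*(i) No safe $t$-local rule discards any surviving feature or sample.*

*(ii) Some feature and some sample have slack at least $c\min\{1,\Lambda\varepsilon/\gamma\}$. If $\tau=0$ and $\sigma\ne1$, at least $cm$ features and $cm$ samples do.*

*(iii) Unless $(\sigma,\tau)=(1,0)$, the data graph has bounded degree.*

Because nothing is discarded, alternating such rules any number of times does not help. Combining Theorems 8 and 10 with the properties of $\psi$ gives the following.

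**Corollary 11.** *For $\varepsilon\le c\gamma$, the best worst-case resolution of a safe $t$-local rule is $\Theta(\min\{1,\Lambda\varepsilon/\gamma\})$. Suppose that $\sigma>1$. Let $x_*$ maximize $\psi(x)/x$ over $x>0$, and let $\tau_*=1/\ln\frac{\sigma+1}{\sigma-1}$.*

*(i) For $\tau\le1/x_*$, the static rule is already optimal up to a constant factor.*

*(ii) For fixed $\varepsilon$ and $\gamma$, the best resolution is $\Theta(1)$ if $\tau<\tau_*$, and is polynomially small in $m$ if $\tau>\tau_*$.*

At $\sigma=2$, we have $x_*=6\ln\frac{1+\sqrt5}2$ and $\tau_*=1/\ln3$. In the worst case, the first $0.34\ln m$ products with the data matrix therefore gain at most a constant factor over the static rule.

### 5.3 Discussion

We now relate these results to earlier work, first on screening and then on sensitivity.

The closest results are the ball estimates of Hong et al. (2019) and Shibagaki et al. (2016). Later work shrinks such balls or cuts them with half-spaces (Yamada and Yamada, 2021; Tran et al., 2025). Shrinking the ball alone cannot remove the factor $\sqrt m$: on disjoint copies of one small problem, every ball containing both $\theta^0$ and $\theta^*$ has radius of at least that order. Ndiaye et al. (2020) give upper bounds on the number of iterations before gap-based screening identifies the active set. We know of no earlier matching bounds on resolution as a function of size and locality.

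Several ingredients of our proofs are classical. Theorem 6(i) is a diagonal dominance argument (cf. Varah, 1975). The constant $M_q$ is the numerical radius of a quarter turn of the real $\ell_q$ plane (see Martín et al., 2011). Truncated power weights and integrability beyond $q=2$ come from elliptic regularity (Moser, 1960; Meyers, 1963), and exponential weights from Combes and Thomas (1973). Decay of sensitivity with graph distance is also known (Demko et al., 1984; Shin et al., 2022).

The closest lower bound is due to Andoni et al. (2019). They place a biased signal on the leaves of a tree to show that estimating one coordinate of a sparse, well-conditioned linear system can require polynomially many probes. Our funnels use the same kind of amplification. Our contributions are the optimal exponent, the endpoint estimate, the exact trade-off with locality, and their realization by SVMs.

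The results have three limitations. First, the lower bound does not cover solvers that update coordinates one after another, since these need not treat isomorphic neighborhoods alike. Second, for $\tau>0$ our rule may solve one local problem per sample, so it is optimal in locality but not necessarily fast. Third, the coupling is measured on the survivors. Our hard instances have a nonempty $\hat{\mathcal L}$, which can be arranged to be exactly what the first application of ISS removes.

## 6. Extension to Multi-class Sparse SVMs

The multi-class model of Hong et al. (2019, Section 5) has one dual variable for each pair of a sample and a class. In their notation, its optimality conditions are

$$n\alpha w=\mathcal S_{n\beta}(-X\theta),\qquad\theta=\Pi\big((\mathbf u+X^\top w)/\gamma\big).$$

The pairs $(i,y_i)$ have zero columns and zero dual variables, and $\mathbf u$ equals $1$ on all other pairs. After deleting the former, these conditions are (KKT) with $\bar X=-X$. Hence Theorem 8 holds for any number of classes, with $m$ counting surviving pairs.

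The lower bound holds already for two classes. There $-X$ consists of the binary matrix $\bar X$ stacked on $-\bar X$, and the optimum at $2\alpha$ is $\big((w^*/2;-w^*/2),\theta^*\big)$. This duplication preserves the coupling, the slacks and the isomorphisms between neighborhoods, so Theorem 10 carries over.

## 7. Conclusions

We determined how far the resolution of SIFS can be improved by local rules. The factor $\sqrt m$ disappears below coupling $1$. Above that threshold, it falls to $m^{\eta(\sigma,0)}$ and no further with bounded neighborhoods. Radius $\tau\ln m$ changes the exponent to exactly $\eta(\sigma,\tau)$. It remains open whether a first-order method attains this whole trade-off, and what the corresponding trade-off is for coordinate methods.

## Appendix A. Detailed Proofs

### A.1 Proof for Lemma 3

The equations at $\alpha$, and the feature equations at $\alpha_0$, are rescalings of (1). The sample equation at $\alpha_0$ says that

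$$\xi=\frac1\gamma-\theta_i^0+\frac{[Bz^0]_i}{1+\varepsilon}$$

lies in the normal cone of $[0,1]$ at $\theta_i^0$. This holds exactly when the same cone contains

$$(1+\varepsilon)\xi=\frac1\gamma+[Bz^0]_i-f_i-\theta_i^0,$$

that is, when $z_i^0=T_i([Bz^0]_i-f_i)$.

Each $T_v$ is nondecreasing and $1$-Lipschitz. Hence $d_v=\chi_v([Bd]_v+f_v)$ for some $\chi_v\in[0,1]$, which implies (5). ∎

### A.2 Proof for Lemma 4

Put $\pi_{uv}=\mu_v|B_{vu}|/\sigma$. By (4), $\pi$ is symmetric and $\sum_u\pi_{uv}\le\mu_v$. Pairing the two terms on each edge gives

$$\begin{aligned}\sum_v\mu_v\omega_vd_v[Bd]_v&\le\sum_{\{u,v\}}\pi_{uv}\,\sigma|d_ud_v|\,|\omega_u-\omega_v|\\&\le\sum_{\{u,v\}}\pi_{uv}\big((1-\delta_u)E_u+(1-\delta_v)E_v\big)\le\sum_v\mu_v(1-\delta_v)E_v .\end{aligned}$$

Multiplying (5) by $\mu_v\omega_v$ and summing proves the first claim.

For (6), divide the numerator and denominator of $Q_{uv}$ by $2\sqrt{E_uE_v}$. With $x=\ln(E_v/E_u)=2(\kappa+l)$, the inequality $Q_{uv}\le1$ reads $\sinh(x/2-l)\le\cosh(x/2)/\sigma$. This is $l\ge\psi(x)$. ∎

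### A.3 Proof for Lemma 5

Take $\omega_v=|d_v|^{q-2}$. In (6) we then have $\kappa=(q/2-1)l$, so $Q_{uv}\le\sigma M_q$. Apply Lemma 4 with $\delta_v=1-\sigma M_q$, and then Hölder's inequality. ∎

### A.4 Proof for Theorem 6

Divide $d$ and $f$ by $\varepsilon/\gamma$. Then (5) still holds, with $|f_i|\le1$ and $f_j=0$.

(i) By (4) and (5), $\max_j|d_j|\le\sigma\max_i|d_i|$ and $\max_i|d_i|\le1+\sigma\max_j|d_j|$. The claim follows.

(ii) The ratio $\sinh((1-2/q)y)/\cosh y$ is at most $\tanh y\le1-e^{-2y}$. It is also at most $e^{-2y/q}$. Splitting at $y=\frac14\ln q$ gives

$$M_q\le\max\{1-q^{-1/2},\ q^{-1/(2q)}\}\le1-c\,\frac{\ln q}q .$$

Apply Lemma 5 with $q=\ln m$, for which $\|f\|_q\le e$.

(iii) Fix $Y>0$. For a constant $s_0>0$ chosen below, take

$$\omega_v=\big(s_0+\min\{|d_v|,Y\}\big)^{q-2}.$$

Consider an edge with $|d_u|=s>0$ and $|d_v|=se^l$, where $l\ge0$. Write $Q(\kappa,l)$ for the expression in (6). We have

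$$0\le\kappa\le\frac{q-2}2\ln\frac{s_0+se^l}{s_0+s}\le\bar\kappa:=\frac{q-2}2\,l,\qquad\frac{\partial Q}{\partial\kappa}=\frac{\sigma\cosh l}{\cosh^2(\kappa+l)}>0 .$$

By (7), $Q(\bar\kappa,l)\le1$. This quantity tends to zero as $l\to0$ and as $l\to\infty$. Hence there are $0<l_1<l_2$, depending only on $\sigma$, such that $Q_{uv}\le1/2$ whenever $l\notin[l_1,l_2]$.

For $l\in[l_1,l_2]$, the derivative is at least $\sigma/\cosh^2(ql_2/2)$ on $[0,\bar\kappa]$, and

$$\frac{2(\bar\kappa-\kappa)}{q-2}\ge-\ln\Big(1-\frac{s_0(1-e^{-l})}{s_0+s}\Big)\ge(1-e^{-l_1})\frac{s_0}{s_0+s}.$$

So there is $c_1\in(0,1/2]$, depending only on $\sigma$, such that for all $l\ge0$,

$$Q_{uv}\le1-\frac{c_1s_0}{s_0+s}.$$

In addition, if $|d_v|\ge e^{l_2}Y$, then either $l>l_2$, or $s\ge Y$ and $\kappa=0$. In both cases $Q_{uv}\le1/2$. Lemma 4 therefore applies with

$$\delta_v=\begin{cases}1/2,&|d_v|\ge e^{l_2}Y,\\ c_1s_0/(s_0+|d_v|),&\text{otherwise.}\end{cases}$$

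It gives $\sum_i\delta_iE_i\le\sum_i\omega_i|d_i|$.

Choose $s_0=4/c_1$. If $|d_i|\ge s_0$, then $\delta_i|d_i|\ge2$, so $\omega_i|d_i|\le\delta_iE_i/2$. Otherwise $\omega_i|d_i|\le(2s_0)^{q-1}$. Hence

$$\sum_i\delta_iE_i\le2(2s_0)^{q-1}m .$$

Every sample with $|d_i|\ge e^{l_2}Y$ contributes at least $Y^q/2$ to this sum. Taking $Y=e^{-l_2}y$ proves the tail bound. The bound on the maximum follows because the count is an integer. ∎

### A.5 Proof for Lemma 7

By the strict form of (7), $\delta:=1-\sigma M_q$ is positive. Let $d=z-z^0$, and let $\hat d$ equal $z-\tilde z$ on $U$ and zero elsewhere. As in Lemma 3, the pair $(\hat d,F)$ satisfies (5), where

$$F_v=\sum_{u\notin U}B_{vu}d_u\quad(v\in U),\qquad F_v=0\quad(v\notin U).$$

The vector $F$ is supported on the set $\partial$ of vertices at distance exactly $h$ from $o$. Jensen's inequality, (4) and Lemma 5 give

$$\|F\|_q\le\sigma\|d\|_q\le\frac\sigma\delta\,m^{1/q}\,\frac\varepsilon\gamma.\tag{10}$$

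Let $k_v$ be the distance from $o$ to $v$, clipped to $[1,h-1]$. Take $\omega_v=|\hat d_v|^{q-2}e^{-q\nu k_v}$. On any edge with $\hat d_u\hat d_v\ne0$, the quantity $x=\ln(E_v/E_u)$ is at most $ql+q\nu$. Therefore $l\ge x/q-\nu\ge\psi(x)$, and $Q_{uv}\le1$ by (6).

On an edge that meets $\{o\}\cup\partial$, we have $k_u=k_v$, so $Q_{uv}\le\sigma M_q$. Apply Lemma 4 with $\delta_v=\delta$ on $\{o\}\cup\partial$ and $\delta_v=0$ elsewhere. With $a=\|\hat d\,\mathbf 1_\partial\|_q$, Hölder's inequality gives

$$\delta\big(e^{q\nu(h-2)}|\hat d_o|^q+a^q\big)\le a^{q-1}\|F\|_q .$$

It follows first that $a\le\|F\|_q/\delta$, and then that $|\hat d_o|\le e^{-\nu(h-2)}\|F\|_q/\delta$. Now use (10). ∎

### A.6 Proof for Theorem 8

The quantities $[G\tilde\theta+g]_j$ and $[G^\top\tilde w]_i$ differ from their true values by at most $\rho_jr$ and $\rho_ir$. So (R) is safe and discards every vertex whose slack exceeds $2r$.

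With $\tilde\theta=\theta^0$, the rule is $2$-local and takes linear time. With the estimate of Section 3.3, it is $(h+3)$-local. The choice $\tilde\theta=\theta^0$, $r=1$ is always valid, so it remains to obtain $r=O(\Lambda\varepsilon/\gamma)$. For $\tau=0$, this is Theorem 6.

For $\tau>0$, put $x_0=1/\tau$, $q=1/\psi'(x_0)>2$ and $\nu=x_0/q-\psi(x_0)$. By concavity, $\psi(x)\le x/q-\nu$ on $\mathbb R$, with equality at $x_0$.

**Case 1: $\nu>0$.** Then $\eta(\sigma,\tau)=1/q-\nu\tau$. Lemma 7 with $h=t-3$ gives the required radius.

**Case 2: $\nu\le0$.** Then $\psi(x_0)>0$, so $\sigma>1$. Also $\psi(x)/x\le\psi(x_0)/x_0$ for $x\ge x_0$. Hence $\eta(\sigma,\tau)=\eta(\sigma,0)$, and Theorem 6(iii) suffices. ∎

### A.7 Proof for Lemma 9

By (4), the restriction of $B$ to the vertices other than $o$ is skew-adjoint for the weights $\mu$. So (9) has a unique solution.

*Reduction to one unknown per layer.* The bias feature of sample $i$ has displacement $\sigma\iota d_i/2$. Eliminating it gives

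$$\zeta d_i=-\varphi+\sigma\sum_vA_{iv}d_v,\qquad\zeta=1+\sigma^2\iota^2/2,$$

where $v$ runs over the adjacent layers. For $v$ in layer $k\ge1$, set

$$d_v=\begin{cases}-\varphi\,(s_vy_k+1/\zeta),&\text{in a silent layer},\\-\varphi\,y_k,&\text{in a source layer or a feature layer.}\end{cases}$$

In every sample cell, $\sum_vs_vd_v=-2\varphi y_k$. Put $D_k=\zeta N_k$ for sample layers and $D_k=N_k$ for feature layers. Then (9) reduces to

$$D_ky_k-\sigma W_ky_{k+1}+\sigma W_{k-1}y_{k-1}=N_k\mathbf 1[k\in\mathcal I]\quad(1\le k\le H),\qquad y_0=y_{H+1}=0.\tag{11}$$

For either type of probe, $\Delta=\sigma W_0\varphi y_1$.

*Solving the layer equations.* Use the variables $\sqrt{D_k}\,y_k$ and divide equation $k$ by $\sqrt{D_k}$. The matrix $V$ of (11) becomes tridiagonal with unit diagonal and

$$V_{k+1,k}=-V_{k,k+1}=a_k:=\frac{\sigma W_k}{\sqrt{D_kD_{k+1}}}.$$

Let $a=\sigma\sqrt b/(1+b)$. Since $1\le D_k/b^k\le\zeta(1+b^{-k})$,

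$$a_k\le a,\qquad\prod_{k=1}^{H-1}\frac{a_k}a\ge\Big(\frac{1-\iota}\zeta\Big)^He^{-1/(b-1)}\ge c.\tag{12}$$

Let $Z[k,l]$ be the determinant of the block of $V$ on indices $k,\dots,l$, and let it be $1$ for an empty block. Cramer's rule gives, for $k\le l$,

$$[V^{-1}]_{kl}=(-1)^{l-k}[V^{-1}]_{lk}=a_k\cdots a_{l-1}\,\frac{Z[1,k-1]\,Z[l+1,H]}{Z[1,H]} .$$

Each $Z$ is a sum, over the matchings of a path, of products of the numbers $a_k^2$ with distinct indices. By (12), replacing every $a_k$ by $a$ changes each factor in this formula by at most a constant factor.

After this replacement, the determinant of a block of size $s$ satisfies $Z_s=Z_{s-1}+a^2Z_{s-2}$, with $Z_0=Z_1=1$. By induction, $\xi^{s-1}\le Z_s\le\xi^s$, where

$$\xi=\frac{1+\sqrt{1+4a^2}}2\le1+\sigma.$$

Therefore $|[V^{-1}]_{kl}|\asymp(a/\xi)^{|k-l|}$. Moreover,

$$\ln(\xi/a)=\operatorname{arsinh}\frac1{2a}=\frac x2-\psi(x),\qquad\text{so}\qquad\sqrt b\,a/\xi=\lambda .$$

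A source $l$ contributes $[V^{-1}]_{kl}N_l/\sqrt{D_kD_l}$ to $y_k$. For $k\le l$, this contribution is positive and $\asymp\lambda^{l-k}$. For $k>l$, it is $O(1)$ in absolute value. Since $\lambda\asymp1$, $W_0\asymp1$ and $\varphi\asymp\varepsilon/\gamma$, both claims follow. ∎

### A.8 Proof for Theorem 10

**Step 1: Choice of funnels.** A funnel has at most $8b^{H+1}/(b-1)$ vertices and has degree $O(b)$. Let $c_0$ be a small constant fixed below. Put $L=c_0\gamma/\varepsilon$, and take $c$ small enough that $L\ge2t_0+6$.

We build two *driven* funnels, of depths $H=H_0$ and $H=H_0+1$. The last layer of each consists of samples, so one probe is a feature and the other is a sample. Each will have at most $m/4$ vertices, no source in layers $1,\dots,t+1$, and

$$\sum_{l\in\mathcal I}\lambda^l\asymp\min\{\Lambda,L\},\qquad\sum_{l\in\mathcal I}\max\{1,\lambda^l\}\le L.\tag{13}$$

*Case 1: $\tau>0$ or $\sigma>1$.* The supremum in (3) is attained at a finite $x_1\le1/\tau$. Take

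$$H_0=\lceil(\ln m)/x_1\rceil+t_0+2\ge t+2,$$

and make the last layer the only source. Start with $x=(\ln m-C_0)/H$, for a constant $C_0$. Then $x=x_1+O(1/\ln m)$. Since $\psi$ is Lipschitz, $\lambda^H\asymp m^{\eta(\sigma,\tau)}$.

If $\lambda^H>L$, then $\sigma>1$, and we decrease $x$ until $\lambda^H=L$. This keeps $x$ above the zero of $\psi$. Thus, for large $m$, $b-1$ has a positive lower bound independent of $c_0$ and $C_0$. Since $b^H\le e^{-C_0}m$, a large $C_0$ gives the size bound.

*Case 2: $\tau=0$ and $\sigma<1$.* Take $b=2$ and $H_0=t+2$, with the last layer as the only source. Here $\lambda<1$ and $\lambda^H\asymp1$.

*Case 3: $\tau=0$ and $\sigma=1$.* Take

$$b=\ln m,\qquad H_0=\Big\lfloor\min\Big\{\frac{\ln m}{2\ln\ln m},\,L\Big\}\Big\rfloor-1\ge2t+4.$$

Make every sample layer beyond $t+1$ a source. Here $\lambda$ is the positive root of $\lambda^2+(1+b)\lambda=b$, so $\frac{b-1}{b+1}\le\lambda\le1$. Since $H\le b$, we have $\lambda^l\asymp1$ for all $l\le H$. There are between $H/4$ and $H$ sources, and $b^H\le\sqrt m$. This gives (13) and the size bound.

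For each driven funnel, a decoy is a funnel of depth $t+1$ with the same $b$, the same probe type and no source. Add as many disjoint copies of each decoy as fit into $m/4$ vertices. At least one copy fits. If $\tau=0$ and $\sigma\ne1$, decoys have bounded size, so $\Omega(m)$ copies fit. In Cases 1 and 2, $b$ is bounded, which proves (iii).

By Lemma 9 and (13), the solution of (9) satisfies $\|d\|_\infty\le Cc_0$ in every funnel. Fix $c_0$ so that

$$\|d\|_\infty<\min\Big\{\frac12,\frac1{4\sigma}\Big\},\qquad\Delta<\frac1{16}.\tag{14}$$

In each driven funnel, $\Delta\asymp\min\{1,\Lambda\varepsilon/\gamma\}$.

**Step 2: The reference optimum.** Define the *input* of a vertex by

$$I_i(z)=[Bz]_i+1/\gamma,\qquad I_j(z)=[Bz]_j+\sigma g_j/2 .$$

By (8), the equations at $\alpha$ are $z_i=\Pi(I_i(z))$ and $z_j=\mathcal S_1(I_j(z))$.

Fix a driven funnel and a number $\Delta'\in[\Delta/2,\Delta]$. In this funnel and in its decoys, define $z^0$ and $g$ in the following order.

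1. Give a sample probe the value $1$ and a feature probe the value $0$. Give the other samples the value $1/2$, and the other layer features the value $1/(4\sigma)$.
2. Choose the value of each bias feature so that $I_i(z^0)=1/2-\varphi$ for a non-probe sample, and $I_o(z^0)=1+\Delta'$ for a sample probe.
3. Choose $g$ so that $I_j(z^0)=1+z_j^0$ for a non-probe feature, and $I_o(z^0)=-1+\Delta'$ for a feature probe.

We check that the bias values are positive. For a non-probe sample, the adjacent layers contribute at most $1/4$ in absolute value to its input. Its bias value therefore satisfies

$$\sigma\iota z_j^0\ge-\frac14+\frac1\gamma-\frac12+\varphi\ge\frac14,$$

so $z_j^0\ge1/(4\sigma)$. For a sample probe, $\sigma\iota z_j^0\ge W_0/4-\Delta'>0$, because $W_0\ge1/4$.

We have $f_i=-\varphi$ on non-probe samples and $f_o<0$ on a sample probe. Hence $z^0=T(Bz^0-f)$. By Lemma 3, $z^0$ solves (1) at $\alpha_0$.

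**Step 3: The optimum at $\alpha$.** Call a feature *active* if $z_j\ne0$, and a sample active if $0<z_i<1$. A safe rule must keep every active vertex.

Let $d$ solve (9). By (14), the vector $z^0+d$ satisfies the equations at $\alpha$ at every non-probe vertex. Its non-probe features are positive, and its non-probe samples lie in $(0,1)$.

In a decoy, $[Bd]_o=0$. So the equation of the probe also holds, and $z^0+d$ is the optimum. A feature probe has $n\beta-|[G\theta^*+g]_o|=2\Delta'/\sigma$ and $\rho_o\le2$, so its slack is at least $\Delta'/\sigma$. A sample probe has margin $1-\gamma-\gamma\Delta'$ and $\rho_o\le\sigma^2\gamma$, so its slack is at least $\Delta'/\sigma^2$. This proves (ii).

In the driven funnel, the input of the probe at $z^0+d$ is

$$\pm1+\Delta'-\Delta,\tag{15}$$

with sign $+$ for a sample and $-$ for a feature. For $\Delta'=\Delta$, the vector $z^0+d$ is therefore the optimum.

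Now take $\Delta'$ slightly below $\Delta$. The vector $g$ depends continuously on $\Delta'$. The optimum depends continuously on $g$, by Lemma 5 with $q=2$ applied to the difference of two optima. So the non-probe features stay positive, the non-probe samples stay in $(0,1)$, and $z_o$ stays close to $z_o^0$.

We cannot have $z_o=z_o^0$. If we did, $z-z^0$ would solve (9), and the input of the probe would be (15). This is now strictly below the threshold $\pm1$, which contradicts the probe's equation. Hence the driven probe is active.

**Step 4: Indistinguishability.** The neighborhood of radius $t$ of a probe consists of layers $0,\dots,t$ and the bias features of samples in layers $0,\dots,t-1$. By Step 2, its labels are determined by $\Delta'$ and layers $0,\dots,t+1$. These agree in a driven funnel and its decoys.

A safe $t$-local rule keeps the driven probes, so it also keeps every decoy probe. All other vertices are active. This proves (i).

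**Step 5: Realization as a data set.** It remains to produce the vector $g$. For each feature $j$, add $N$ samples with $\bar x=(g_j/N)e_j$, where $e_j$ is the coordinate vector. Let $\hat{\mathcal L}$ consist of these samples, and let $\hat{\mathcal F}=\hat{\mathcal R}=\emptyset$. Let $n$ be the total number of samples, and define $\alpha$ and $\beta$ by (8). Class labels may be chosen arbitrarily, with $x_i=y_i\bar x_i$.

The solutions of (1) do not depend on $N$. By Step 2 and (14), $|g_j|=O(\ln m/\gamma)$, while $|w_j^0|$ and $|w_j^*|$ are $O(\ln m)$. Thus, for

$$N\ge\frac{C\ln^2m}{\gamma(1-\gamma)},$$

every added sample has margin below $1-\gamma$ at both parameters. Giving these samples the dual value $1$ extends both solutions to solutions of (KKT). This is the required instance.

Finally, the primal ball of SIFS depends only on $w^0$ and $\varepsilon$. The added samples have norms that tend to zero as $N$ grows. For sufficiently large $N$, the first application of ISS therefore removes all of them, and by Step 4 it removes nothing else. ∎

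## References

- A. Andoni, R. Krauthgamer and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019. arXiv:1809.02995.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
- S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
- L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 2012. arXiv:1009.3515.
- B. Hong, W. Zhang, W. Liu, J. Ye, D. Cai, X. He and J. Wang. Scaling up sparse support vector machines by simultaneous feature and sample reduction. *JMLR* 20, 2019. arXiv:1607.06996.
- M. Martín, J. Merí and M. Popov. On the numerical index of real $L_p(\mu)$-spaces. *Israel J. Math.*, 2011. arXiv:0903.2704.
- N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17, 1963.
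- J. Moser. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. *Comm. Pure Appl. Math.* 13, 1960.
- E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *JMLR* 18, 2017.
- E. Ndiaye, O. Fercoq and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.
- K. Ogawa, Y. Suzuki and I. Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. *ICML*, 2013.
- A. Shibagaki, M. Karasuyama, K. Hatano and I. Takeuchi. Simultaneous safe screening of features and samples in doubly sparse modeling. *ICML*, 2016. arXiv:1602.02485.
- S. Shin, M. Anitescu and V. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32, 2022.
- T.-L. Tran, C. Elvira, H.-P. Dang and C. Herzet. One to beat them all: "RYU", a unifying framework for the construction of safe balls. *Open J. Math. Optim.*, 2025.
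- J. Varah. A lower bound for the smallest singular value of a matrix. *Linear Algebra Appl.* 11, 1975.
- H. Yamada and M. Yamada. Dynamic Sasvi: strong safe screening for norm-regularized least squares. *NeurIPS*, 2021.
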